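# Simulation by LoRA Is Undecidable from Rank Two

Claude

*Autonomous unpublished manuscript*

### Walls, Windings, and Equations

**Abstract.** Li, Sha, Yang and Shi order fine-tuning methods by simulation: $N$ simulates $M$ when $M$'s map into weight space factors smoothly through $N$'s. Their atlas backs each comparison with an explicit map or one of three obstruction tests. We show that the list of tests can never be completed. Fix LoRA of rank $r$ on a matrix with more than $r$ rows and columns, with a rational zero or split initialisation. Whether it simulates a given polynomial method is decidable for $r=1$ and undecidable for every $r\ge2$. The hard methods have five parameters and pass all three tests. Each is simulated smoothly near every point and continuously on its whole parameter space. If the rank may grow, they can be taken linear. At the core is an elementary statement: no algorithm decides whether a polynomial map $\mathbb R^5\to\mathbb R^3$ is the cross product of two smooth maps. The proof finds a quadratic law that smoothness imposes on the winding numbers of LoRA's factors, and wires copies of it into an arbitrary Diophantine equation.

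## 0. Thesis

> *A product forgets how often its factors turn. Smoothness keeps the count.*

Li et al. (2026) describe a fine-tuning method by a pointed smooth map $\rho$ from trainable parameters to weights. An *arrow* $M\to N$ is a pointed smooth map $h$ with $\rho_N\circ h=\rho_M$. Their atlas records 403 arrows and 485 non-arrows. Each non-arrow fails a test on images (O1), on dimension and rank (O2), or on first-order images (O3). They note that finer invariants are needed in general, and propose explicit maps and these tests as the evidence for future comparisons (their Exposés I and VIII).

How far can this procedure be improved? For polynomial methods, Tarski's theorem lets a computer run all three tests. An arrow into LoRA (Hu et al., 2022) is just a factorisation $B(q)A(q)$ of the update that is smooth in the parameter $q$. One might expect a few more tests to settle at least this target. We prove that no algorithmic test does.

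The obstruction lives on the *walls*, the hypersurfaces where the update vanishes. Between walls, the columns of a rank-two factor have winding numbers around loops. These integers do not show in the weights. Where two walls cross, smoothness forces one $2\times2$ determinant of winding numbers to vanish, and that determinant is enough to multiply integers.

### Contributions

1. **The threshold is rank two** (Theorem IV.1). In each of the three strata of LoRA initialisations, simulation of polynomial methods is decidable exactly when $r=1$. It is undecidable already for LoRA$_2$ on a $3\times3$ weight.
2. **Linear methods are hard too** (Theorem IV.2). No algorithm decides whether PiSSA (Meng et al., 2024) simulates a given five-parameter linear method.
3. **Every list of tests is incomplete** (Corollary IV.3). Moreover, the least simulating rank cannot be computed within a factor below $3/2$, and the winding that an arrow needs has no computable bound.
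4. **A quadratic law for smooth factors** (Lemma II.1, Theorem III.4). For an explicit class of $3\times3$ matrices, this law and linear matching conditions are the only obstructions.

To our knowledge these four results are new. The decidable cases in Proposition I.3 are elementary or classical.

### How to read this paper

**Plan.** Exposé I poses the problem, Exposé II gives the law, Exposé III builds the matrices, and Exposé IV draws the consequences. Appendix A quotes the external theorems and Appendix B contains all proofs.

**Conventions.** Smooth means $C^\infty$, and a *unit* is a nowhere-zero smooth function. We identify $\mathbb R^2$ with $\mathbb C$. The *winding class* of a nowhere-zero map $T\to\mathbb C$ is the element of $H^1(T;\mathbb Z)$ given by its winding numbers. For $v\in\mathbb R^3$, $[v]$ is the matrix of $u\mapsto v\times u$. It has rank two unless $v=0$, and

$$[b_1\times b_2]=b_2b_1^\top-b_1b_2^\top,\qquad (v\times m_1)\times(v\times m_2)=\det(m_1,m_2,v)\,v.\tag{1}$$

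## I. Arrows into LoRA

**Definition I.1** (sources and targets; after Li et al., 2026). Fix $W_0\in\mathbb R^{m\times n}$. A *polynomial method* is $M=(\mathbb R^p,q_0,\rho_M)$, where $q_0$ is rational, $\rho_M(q_0)=W_0$, and $\rho_M-W_0$ has entries in $\mathbb Q[q]$. It is *linear* if $\rho_M$ is affine.

For $1\le r<\min(m,n)$, a *LoRA$_r$ target* is $\rho_N(B,A)=W_0-B_0A_0+BA$, with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. The LoRA scale is absorbed into $B$. The base point $(B_0,A_0)$ is rational and lies in one of three strata:

- $\mathrm T_A$, the standard start: $B_0=0$ and $\operatorname{rk}A_0=r$;
- $\mathrm T_B$: $A_0=0$ and $\operatorname{rk}B_0=r$;
- $\mathrm S$, a split start: $\operatorname{rk}B_0A_0=r$.

An arrow $M\to N$ is thus a smooth factorisation $\Delta=BA$ of $\Delta=\rho_M-W_0+B_0A_0$, of inner dimension $r$, with value $(B_0,A_0)$ at $q_0$.

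**Definition I.2** (almost simulation). $N$ *almost simulates* $M$ if both of the following hold:

- there is a continuous pointed factorisation on all of $\mathbb R^p$;
- there is a smooth factorisation near each point, pointed when that point is $q_0$.

Such an $M$ passes O1 and O2 because its image lies in that of $N$. It passes the first-order test O3 by the chain rule at $q_0$. (O3 has a further clause comparing two pointings of LoRA, which does not concern our sources.)

**Proposition I.3** (three decidable cases). *Let $M$ be a polynomial method and $N$ a LoRA$_r$ target.*

*(a) If $r=1$, the existence of an arrow $M\to N$ is decidable.*

*(b) If $M$ is linear and $N$ lies in $\mathrm T_A$ or $\mathrm T_B$, an arrow exists exactly when O3 passes.*

*(c) If $p\le2$ and $N$ lies in $\mathrm S$, an arrow exists exactly when O1 passes.*

**Credit.** Part (c) is the two-variable rank factorisation theorem (Dicks and Sontag, 1978; Youla and Gnavi, 1979).

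## II. Two walls

One wall lets a winding number jump freely. For $U\in S^1$ and real $s,t$, define real-linear maps of $\mathbb C$ by

$$H_U(s):u\mapsto\tfrac{s+1}{2}\,u+\tfrac{s-1}{2}\,U\bar u,\qquad D(t)=\operatorname{diag}(1,t).\tag{2}$$

The matrix $H_U(s)$ is symmetric with determinant $s$, and $H_U(1)=I$. Let $U$ vary over a torus with winding class $w$. The first column of $H_U(s)$ then has class $0$ for $s>0$ and class $w$ for $s<0$.

Two crossing walls do not allow independent jumps.

**Lemma II.1** (the crossing law). *Let $T$ be a two-dimensional torus. Let $B,A:T\times(-\epsilon,\epsilon)^2\to\mathbb R^{2\times2}$ be smooth in the last two variables $(s,t)$, with all derivatives in them jointly continuous. Suppose $BA=st\,I$. Let $w_{\pm\pm}$ be the winding class of the first column of $B$ where $(s,t)$ has signs $(\pm,\pm)$. Then*

$$w_{++}-w_{--}\quad\text{and}\quad w_{+-}-w_{-+}$$

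*are linearly dependent in $H^1(T;\mathbb Z)\cong\mathbb Z^2$.*

**What this explains.** Suppose both classes with $s>0$ vanish. The product $H_U(s)D(t)$ gives the other two quadrants the classes $(w,w)$, and $D(t)H_U(s)$ gives $(w,-w)$. The products agree where $U=\pm1$, so a smooth factor can alternate between them. Alternating yields every dependent pair of classes, and the lemma says that nothing else is possible. Continuous factors escape the law, because multiplication by $\sqrt{|t|}$ separates the two sides of $t=0$.

## III. Wiring equations into a matrix

### The integers

**Definition III.1** (wiring; labelling). Fix a rational polyhedral torus in $\mathbb R^3$. On it fix three simple polygonal loops $\alpha,\beta,\gamma$, where $\alpha,\beta$ is a homology basis and $\gamma$ is homologous to $\alpha+\beta$. Let $C$ be the boundary of the square $[-1,1]^2\times\{0\}$, oriented counterclockwise.

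A *wiring* consists of finitely many disjoint rational translates $T_j$ of the torus, with loops $\alpha_j,\beta_j,\gamma_j$, and finite lists of *upper* and *lower ties*. A tie is a pair of loops chosen from these and $C$.

A *labelling* is a pair $w_+,w_-\in H^1(\bigsqcup T_j;\mathbb Z)$, extended by $w_\pm(C)=2$, such that $w_+$ agrees on the two loops of each upper tie and $w_-$ on those of each lower tie. It is *parallel* if $w_+$ and $w_-$ are linearly dependent on every $T_j$.

**Lemma III.2** (wirings express equations). *From an integer polynomial $F$ one can compute a wiring that has a labelling, and that has a parallel labelling exactly when $F$ has an integer zero. Each parallel labelling gives a zero whose coordinates are among the numbers $w_+(\beta_j)/2$.*

### The polynomial

Use coordinates $(x,z)\in\mathbb R^3\times\mathbb R$ and put $\omega=x_1+ix_2$. Place the torus loops at heights $z=\pm1$, and $C$ at heights $z=\pm2$.

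For each upper tie, choose a piecewise linear annulus that is a homotopy between its two loops, with interior in $1<z<2$. Do the same for lower ties in $-2<z<-1$. Take the annuli in general position, so that their interiors are embedded and mutually disjoint except at finitely many points. Set

$$K=\Big(\bigcup_jT_j\times[-1,1]\Big)\ \cup\ \text{annuli}\ \cup\ \big(C\times\{2\le|z|\le4\}\big).$$

**Lemma III.3** (a polynomial that follows the wiring). *From a wiring one can compute $K$, a bounded open set $\Omega\supset K$ and $\psi\in\mathbb Q[x,z]$ with these properties.*

*(a) $\psi<0$ on $K$, and $\psi>|\omega|^2$ outside $\Omega$.*

*(b) $\omega\ne0$ on $\Omega\cap\{|z|\ge2\}$.*

*(c) If the wiring has a labelling, there are smooth maps $U_\pm:\Omega\cap\{-1<\pm z<3\}\to S^1$ equal to $\omega^2/|\omega|^2$ for $|z|\ge5/2$. If the labelling is parallel, they can be chosen so that $\Omega\cap\{|z|<3/4\}$ is a union of open sets $O_1,O_2$, with $U_-=U_+$ on $O_1$ and $U_-=\overline{U_+}$ on $O_2$.*

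### The matrix

Add a fifth coordinate $y$. Writing $\mathbb R^3=\mathbb C\times\mathbb R$, define

$$\tau=16-z^2,\qquad v=(\omega,\tau),\qquad \lambda=(-\omega,\ \psi+y^2),$$

$$f=\lambda\cdot v=\tau(\psi+y^2)-|\omega|^2,\qquad P=zf\,[v].\tag{3}$$

This is a $3\times3$ polynomial matrix of rank at most two, with walls $z=0$ and $f=0$. By Lemma III.3(a) and (b),

$$\psi>0\ \text{ where }\omega=0\text{ and }|z|\ge2,\qquad\text{so}\qquad\lambda\ne0\ \text{ where }|z|\ge2.\tag{4}$$

**Theorem III.4** (smooth factors are parallel labellings). *The following are equivalent.*

*(i) The wiring has a parallel labelling.*

*(ii) $zf\,v=b_1\times b_2$ for some smooth $b_1,b_2:\mathbb R^5\to\mathbb R^3$.*

*(iii) $P$ has a smooth factorisation $BA$ of inner dimension two on $\{y>-1\}$.*

*Under (iii), the winding classes of $B_{11}+iB_{21}$ on the tori at $z=\pm1$, $y=0$ form a parallel labelling.*

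*For every wiring, $P$ has a smooth factorisation of inner dimension two near each point. If the wiring has any labelling, $P$ has a continuous one on $\mathbb R^5$.*

**What this explains.** The annuli copy winding numbers, and the crossing of the two walls multiplies them. The zeros of $v$ supply the constant $2$, the Euler number of the sphere. The coordinate $y$ lets the relevant loops contract on the side $f>0$.

## IV. Undecidability

**Theorem IV.1** (the threshold is rank two). *Fix a LoRA$_r$ target $N$. The problem "given a polynomial method $M$, is there an arrow $M\to N$?" is decidable if and only if $r=1$. For $r\ge2$ it remains undecidable when $M$ has five parameters and $N$ almost simulates $M$.*

**Theorem IV.2** (linear methods). *Given $r$, a rational weight $W_0$ of rank $r$ and size $(r+1)\times(r+1)$, and a five-parameter linear method $M$ at $W_0$, it is undecidable whether PiSSA of rank $r$ simulates $M$. This holds even if PiSSA almost simulates $M$.*

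Call an algorithm a *test* for $N$ if it halts on input $M$ only when there is no arrow $M\to N$. Searching for a proof of non-existence in a sound, recursively axiomatised theory is one example. The *smooth rank* of a polynomial matrix is the least inner dimension of a smooth factorisation.

**Corollary IV.3** (limits on any extension of the atlas).

*(a) For a target of rank $r\ge2$, every test misses infinitely many five-parameter methods that are almost simulated and have no arrow.*

*(b) No algorithm computes, from a rational polynomial matrix of smooth rank $k$, a rational number in $[k,\frac32k)$.*

*(c) For every computable function $g$, some matrix (3) of description length $\ell$ has smooth rank two, yet in every smooth factorisation of inner dimension two, $B_{11}+iB_{21}$ winds more than $g(\ell)$ times around some $\beta_j\times\{(1,0)\}$.*

*(d) No algorithm decides whether a rational polynomial map $\mathbb R^5\to\mathbb R^3$ is a cross product of two smooth maps.*

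**What this explains.** Inclusion of images is decidable, so the undecidability comes from choosing the factors smoothly. Neither local smooth obstructions nor obstructions to continuous factors detect these examples. By transport of structure (Li et al., 2026, Proposition II.13), Theorem IV.1 also applies to unconstrained sums of $r$ Kronecker products, and to HiRA over a rational weight with no zero entry.

## V. Scope, and what is open

These are worst-case results about exact smooth simulation. They cast no doubt on any recorded entry of the atlas, and they make no claim about training.

1. **Three or four parameters.** For split targets, two parameters give a decidable problem and five do not. We do not know where the change occurs.
2. **The approximation factor.** We do not know whether $3/2$ in Corollary IV.3(b) is optimal.
3. **Linear methods at fixed rank.** The rank in Theorem IV.2 grows with the instance, and the theorem says nothing about a fixed one.

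## VI. Related work

**Factorising matrix families.** Families of constant rank on an interval factor smoothly (Doležal, 1964), and triviality of vector bundles extends this to $\mathbb R^p$. When the rank drops, polynomial rank factorisations can fail from three variables on (Dicks and Sontag, 1978; Youla and Gnavi, 1979). The standard example is the generic $3\times3$ skew matrix, whose obstruction is local, at its zero. Derksen and Makam (2016) give linear families whose non-commutative rank approaches twice their pointwise rank. Lu, Wang and Xiao (2020) give algorithms for classes of polynomial factorisation problems, and Shitov (2016) proves tensor rank undecidable over the integers. Those problems restrict the factors algebraically. Ours allows arbitrary smooth real factors, so the integers have to come from topology.

**Diophantine equations in topology.** The closest earlier idea is due to Čadek, Krčál, Matoušek, Vokřínek and Wagner (2014), who encode quadratic equations in the problem of extending a continuous map. Manin and Weinberger (2018) obtain undecidable immersion problems in a related way. Our instances always have continuous solutions, and their quadratic equation comes from differentiability. Lemma II.1 also echoes the fact that commuting words have proportional letter counts. Büchi and Senger (1988) and Ciobanu and Garreta (2024) prove undecidability for word and group equations with such counting constraints.

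**Tools.** The matrices (2) are elementary modifications of a plane bundle along a hypersurface, a standard device in algebraic geometry. The step from polynomial to linear methods is Higman's (1940) linearisation.

## VII. Conclusion

The three tests of the atlas can be supplemented, but never to a complete list. Greatest common divisors decide arrows into LoRA at rank one. From rank two, deciding them is at least as hard as Hilbert's tenth problem.

## Appendix A. Auxiliary results

**A.1** (Matiyasevich, 1970). The integer polynomials with no integer zero do not form a recursively enumerable set. In particular, the existence of an integer zero is undecidable.

**A.2** (Tarski, 1951). First-order sentences about the ordered field $\mathbb R$ with rational coefficients are decidable.

**A.3** (Rourke and Sanderson, 1972, Chs. 3 and 5).

(a) A piecewise linear map from a compact surface to $\mathbb R^4$, non-degenerate on the boundary, can be perturbed relative to the boundary so that only finitely many interior points share their image with another point. The perturbation moves vertices off finitely many affine subspaces, so it is effective on rational data.

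(b) A compact polyhedron in $\mathbb R^4$ is a retract of a bounded open neighbourhood. One may take its open star in the second barycentric subdivision of a triangulated cube that contains it as an interior subcomplex. For rational data this set is computable and semialgebraic.

**A.4** (standard; see Hirsch, 1976).

(a) Smooth vector bundles on a convex open set are trivial.

(b) Let a continuous map between manifolds be smooth near a closed set. Then some smooth map between them agrees with it on that set.

(c) A map from a two-torus to $S^1\times S^1$ whose components have independent winding classes has nonzero degree, and is therefore onto.

**A.5** (Krull; Hilbert; Seshadri, 1958).

(a) In a Noetherian local ring, $I=\bigcap_k(I+\mathfrak m^k)$ for every ideal $I$.

(b) Over a real polynomial ring in at most two variables, the kernel of a matrix is a free module.

## Appendix B. Deferred proofs

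We use the constant gauge $(B,A)\mapsto(Bg^{-1},gA)$, with $g\in\mathrm{GL}_r$, to adjust base points. It carries any factorisation of inner dimension $r$ of a rank-$r$ matrix to any other. It also carries a full-rank $A$ to any matrix of the same size and row space.

### B.1 Proposition I.3

(a) An arrow requires all $2\times2$ minors of $\Delta$ to vanish, which can be checked. Assume they do. If $\Delta=0$, the constant map is an arrow. Otherwise divide a nonzero row by the gcd of its entries to get a row $a$. By Gauss's lemma, $\Delta=ba$ for a polynomial column $b$.

In $\mathrm S$, a constant gauge makes $(b,a)$ an arrow. In $\mathrm T_A$, we claim an arrow exists exactly when $a(q_0)$ is a nonzero multiple of $A_0$. If it is, then $b(q_0)=0$ and a constant gauge again suffices.

Conversely, let $(B,A)$ be an arrow, and number the columns so that $A_1(q_0)\ne0$. Near $q_0$ we have $ba_j=ba_1A_j/A_1$. Since $b\ne0$ on a dense set, $a_j=a_1A_j/A_1$. Taylor expansion and A.5(a) show that $a_1$ divides every $a_j$ in the localisation of $\mathbb R[q]$ at $q_0$. The entries of $a$ are coprime, so $a_1(q_0)\ne0$, and the claim follows. Transposition handles $\mathrm T_B$.

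(b) In $\mathrm T_A$, test O3 says that every value of $\Delta$ has its rows in the row space of $A_0$. Then $(\Delta A_0^+,A_0)$ is an arrow, where $A_0^+$ is the pseudoinverse. Transposition again handles $\mathrm T_B$.

(c) If O1 passes, $\Delta$ has rank $r$ over $\mathbb R(q)$. The polynomial vectors in its column span form the kernel of a polynomial matrix, so they form a free module of rank $r$ by A.5(b). Take a basis as $B$, expand the columns of $\Delta$ in it to get $A$, and apply a constant gauge.

In (b) and (c) the test is also necessary for an arrow. ∎

### B.2 Lemma II.1

*Step 1: $\det B=s^it^ju$, with $0\le i,j\le2$ and $u$ nowhere zero.*

We have $\det B\det A=s^2t^2$. For $t\ne0$, the orders of vanishing of the two determinants at $s=0$ add up to $2$. Both are upper semicontinuous in $(x,t)\in T\times(-\epsilon,\epsilon)$, so both are locally constant. Let $i_\pm$ be the order of $\det B$ for $\pm t>0$.

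Take Taylor series in $(s,t)$ at $(0,0)$. By continuity of derivatives, the series of $\det B$ is divisible by $s^{\max i_\pm}$, and that of $\det A$ by $s^{2-\min i_\pm}$. Their product is $s^2t^2$, so $i_+=i_-=:i$.

By Hadamard's lemma we may divide the determinants by $s^i$ and $s^{2-i}$. The quotients have the same regularity and have product $t^2$. Their orders at $t=0$ are constant by the same semicontinuity argument. A second division gives the claim.

*Step 2: the cases $(i,j)\ne(1,1)$.*

If $i=0$, then $B$ is invertible for $t\ne0$, so $w_{+\pm}=w_{-\pm}$. If $i=2$, then $A$ is invertible for $t\ne0$ and $B=stA^{-1}$. Nonzero real scalars do not change winding classes, so again $w_{+\pm}=w_{-\pm}$. In both cases the two differences are opposite. Similarly, if $j\in\{0,2\}$ they are equal.

*Step 3: the case $i=j=1$.*

Divide the second column of $B$ by $u$, so that $\det B=st$. Write $B$ as the map $\xi\mapsto\zeta\xi+\eta\bar\xi$ of $\mathbb C$. Then $|\zeta|^2-|\eta|^2=st$, and the first column is $\zeta+\eta$. This column has the winding class of $\zeta$ where $st>0$, and that of $\eta$ where $st<0$. For small $\delta>0$, the two differences are therefore the classes of

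$$X_\delta(x)=\frac{\zeta(x,\delta,\delta)}{\zeta(x,-\delta,-\delta)},\qquad Y_\delta(x)=\frac{\eta(x,\delta,-\delta)}{\eta(x,-\delta,\delta)}.$$

Suppose they are independent. By A.4(c), there is a point $x_\delta$ at which $X_\delta$ is a negative real and $Y_\delta$ a positive real.

At $x_\delta$, the numerator and denominator of $X_\delta$ point in opposite directions and differ by $O(\delta)$. So both are $O(\delta)$, and so is $\zeta(x_\delta,0,0)$. Since $|\eta|=|\zeta|$ at $s=t=0$, we get $B(x_\delta,0,0)=O(\delta)$.

Choose a sequence $\delta\to0$ along which $x_\delta$ and $B(x_\delta,0,0)/\delta$ converge. Then there are matrices $R_0,R_1$ such that, for every real $\theta$,

$$\delta^{-1}B(x_\delta,\delta\theta,-\delta\theta)\longrightarrow R_0+\theta R_1,\qquad \det(R_0+\theta R_1)=-\theta^2.$$

The antilinear part $\eta_0+\theta\eta_1$ of the limit therefore satisfies

$$|\eta_0+\theta\eta_1|\ge|\theta|\quad\text{for all real }\theta.\tag{5}$$

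In particular $\eta_1\ne0$ and $\eta_0\pm\eta_1\ne0$. The ratio $k=(\eta_0+\eta_1)/(\eta_0-\eta_1)$ is the limit of $Y_\delta(x_\delta)$, so it is a positive real. Also $k\ne1$, because $\eta_1\ne0$. But then $\eta_0+\theta\eta_1=0$ at $\theta=(1+k)/(1-k)\ne0$, contradicting (5). ∎

### B.3 Lemma III.2

Write $F=F_1-F_2$, where $F_1,F_2$ are nonzero and have nonnegative coefficients. Compute both by a straight-line program, with one unknown for each variable and each step. The steps are equations of the forms

$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_k,\qquad \xi_i\xi_j=\xi_k.$$

Impose $F_1=F_2$ by a final product equation $F_1\cdot1=F_2$. For each variable $\xi$ of $F$, add an unknown $\xi'$ and the equation $\xi'+\xi'=\xi$.

A solution in $\frac12\mathbb Z$ makes the variables of $F$ integers and is a zero of $F$. Conversely, each integer zero extends to such a solution. Without its final equation, the system is always solvable in $\frac12\mathbb Z$.

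Build the wiring as follows.

- For each unknown $\xi_i$, take a torus $T_i$. Tie $\alpha_i$ to $C$ both above and below.
- For $\xi_i=1$, tie $\beta_i$ to $C$ above.
- For $\xi_i+\xi_j=\xi_k$, take a new torus. Tie its loops $\alpha,\beta,\gamma$ to $\beta_i,\beta_j,\beta_k$ above.
- For $\xi_i\xi_j=\xi_k$, take a new torus. Tie its loops $\alpha,\beta$ to $C,\beta_i$ above and to $\beta_j,\beta_k$ below.

Take a parallel labelling. On $T_i$ both classes equal $2$ on $\alpha_i$, so they have a common value $2\xi_i$ on $\beta_i$. The upper ties give the linear equations. On a product torus the classes are $(2,2\xi_i)$ and $(2\xi_j,2\xi_k)$, and these are dependent exactly when $\xi_i\xi_j=\xi_k$.

Conversely, any half-integer solution of the linear equations defines a labelling by these formulas, with $w_-=0$ on the sum tori. It is parallel if the product equations hold too. ∎

### B.4 Lemma III.3

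*The neighbourhood.* Compute the annuli by A.3(a). Choose disjoint compact rational polyhedral neighbourhoods $\hat T_j$ that retract to the $T_j$, and a compact rational polyhedral neighbourhood $\hat C$ of $C$ on which $\omega\ne0$. Let $\hat K$ be $K$ with $T_j$ and $C$ replaced by $\hat T_j$ and $\hat C$, and put $\hat K_\pm=\hat K\cap\{\pm z\ge-1\}$. By A.3(b), compute bounded open sets $\Omega_\pm$ that retract to $\hat K_\pm$.

Let $\Omega$ consist of the points $(x,z)$ that satisfy all of the following:

- if $\pm z\ge0$, then $(x,z)\in\Omega_\pm$;
- if $|z|\le1$, then $x$ lies in the interior of some $\hat T_j$;
- if $|z|\ge2$, then $x$ lies in the interior of $\hat C$.

This set is bounded, open and semialgebraic. It contains $K$ and satisfies (b).

*The polynomial.* Let $\Omega$ lie in the ball of rational radius $R$ about $0$. Weierstrass approximation gives a rational polynomial that is below $-1$ on $K$, and above $|\omega|^2$ on the part of the closed ball of radius $2R$ outside $\Omega$. Add $(|(x,z)|^2/R^2)^k$. This term is nonnegative and at most $1$ on $K$, and for large $k$ it dominates outside the larger ball. So a polynomial satisfying (a) exists. To find one, enumerate rational polynomials and check (a) by A.2.

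*Maps near the tori.* Given a labelling, choose smooth circle-valued maps $u_\pm$ near each $\hat T_j$ with classes $w_\pm$.

If the labelling is parallel, choose them as follows. On $T_j$ write $w_\pm=k_\pm[\pi]$, with integers $k_\pm$ and a smooth circle-valued map $\pi$ defined near $\hat T_j$. In $S^1\times S^1$, the circles $\{(u,u)\}$ and $\{(u,\bar u)\}$ meet at $(1,1)$ and $(-1,-1)$. Going halfway round the first and returning along either half of the second gives loops of classes $(1,0)$ and $(0,1)$.

Concatenate these loops and their inverses, pausing at the meeting points, to get a smooth loop $\Gamma$ of class $(k_+,k_-)$. Near each parameter value, $\Gamma$ stays in one of the two circles. Put $(u_+,u_-)=\Gamma\circ\pi$. Near each point, one of the identities $u_-=u_+$ and $u_-=\overline{u_+}$ then holds.

*Extension.* On $\hat K_\pm$, set $U_\pm=u_\pm(x)$ for $|z|\le1$, and $U_\pm=\omega^2/|\omega|^2$ for $|z|\ge2$. The latter has degree $2$ on $C$. So the two boundary maps of each annulus have equal degree, and they extend over the annulus.

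Change the extensions in small interior discs so that they equal $1$ at the finitely many multiple points. They then descend to a continuous map on $\hat K_\pm$. Compose it with the retraction from $\Omega_\pm$.

The result is defined on $\Omega\cap\{-1<\pm z<3\}$. It is given by the original smooth formulas for $|z|<1$ and for $|z|>2$. By A.4(b), replace it by a smooth map without changing it for $|z|\le3/4$ or $|z|\ge5/2$. This proves (c). ∎

### B.5 Theorem III.4

**(ii) implies (iii)** by the first identity in (1).

**(iii) implies (i).** Let $P=BA$, and let $b=(c,c_3)\in\mathbb C\times\mathbb R$ be the first column of $B$. Where $zf\ne0$ we have $v\ne0$, so $P$ has column space $v^\perp$. There $b\ne0$ and $b\perp v$.

The top-left $2\times2$ block of $P$ is $zf\tau J$, where $J$ is rotation by a right angle. Let $B'$ consist of the top two rows of $B$. On $|z|<4$ we therefore have

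$$B'A'=zf\,I\tag{6}$$

for a smooth $A'$. In particular $c\ne0$ where $|z|<4$ and $zf\ne0$.

On $K\times\{0\}$ we have $f<0$. Let $w_\pm$ be the winding class of $c$ on the tori at $z=\pm1$, $y=0$. The annuli show that $c$ has equal winding numbers on tied loops. It remains to check the value on $C$ and the dependence.

*The winding number on $C$ is $2$.* We treat height $2$; height $-2$ is identical. Work in $y=0$. Span $C\times\{2\}$ by the cylinder $C\times[2,4]$ together with the filled square at height $4$. Push the centre of the square slightly upwards, inside a small ball on which $\psi>0$; such a ball exists by (4).

On the resulting disc $f<0$. Indeed, the cylinder lies in $K$, the flat part has $f=-|\omega|^2<0$, and the raised part has $\tau<0<\psi$. Also, $\omega$ vanishes on the disc only at the centre, where $\tau<0$.

Consider the stereographic coordinates $\sigma_\pm=\omega/(|v|\pm\tau)$ as functions of $v$. Where defined, their differentials are injective on $v^\perp$. The coordinate $\sigma_-$ is defined on the whole disc, so $d\sigma_-(b)$ has winding number $0$ on its boundary. On the boundary $\sigma_+=1/\overline{\sigma_-}$, so

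$$d\sigma_+(b)=-\sigma_+^2\,\overline{d\sigma_-(b)}.$$

Since $\sigma_+$ winds once, $d\sigma_+(b)$ winds twice.

Finally, $b\perp v$ makes $d\sigma_+(b)$ a positive multiple of $(|v|+\tau)c-c_3\omega$. Its inner product with $c$ is $(|v|+\tau)|c|^2+\tau c_3^2$, which is positive at height $2$. So $c$ also winds twice.

*The classes are dependent.* Fix $T_j$, and put $f_0=\tau\psi-|\omega|^2$. This is negative on $T_j\times[-1,1]$. For $x\in T_j$ and small $s,t$, substitute

$$z=t,\qquad y=\sqrt{\big(s-f_0(x,t)\big)/\tau}.$$

Then $f=s$, so (6) satisfies the hypothesis of Lemma II.1.

For $s<0$, decrease $y$ to $0$ and then move $z$ to $\pm1$. Throughout, $f<0$ and $z\ne0$, so $w_{-\pm}=w_\pm$.

For $s>0$, increase $y$ until $f>0$ for all $x$ in a ball containing $T_j$. Then contract $T_j$ in that ball. Throughout, $f>0$ and $z\ne0$, so $w_{+\pm}=0$.

Lemma II.1 now says that $w_+$ and $w_-$ are dependent on $T_j$.

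**(i) implies (ii).** It suffices to find smooth $b_1,b_2$ such that $b_1\times b_2$ is locally a unit times $zf\,v$. The local units agree, because $zf\,v\ne0$ on a dense set. We may then divide $b_2$ by the resulting global unit.

*The slab $|z|<3$.* The set $Z=\{(x,z):|z|\le3,\ f_0\le0\}$ is a compact subset of $\Omega$, by Lemma III.3(a) and $\tau\ge7$. Choose a smooth $\varphi:\mathbb R^4\to[0,1]$ that equals $1$ near $Z$ and has compact support in $\Omega$. Put

$$\tilde f=\varphi f+1-\varphi.$$

Near points with $f\le0$ we have $\tilde f=f$, and elsewhere both are positive. So $\tilde f/f$ extends to a positive unit on the slab. Also choose $\chi(z)$ equal to $z$ times a positive unit, with $\chi(z)=\operatorname{sign}z$ for $|z|\ge1/2$.

Take $U_\pm,O_1,O_2$ from Lemma III.3(c). In the notation of (2), write $H_\pm=H_{U_\pm}(\tilde f)$ and $D=D(\chi(z))$. Define

$$G=\begin{cases}H_+D&\text{over }\Omega\cap\{z>1/2\}\text{ and over }O_1,\\ DH_+&\text{over }O_2,\\ H_-D&\text{over }\Omega\cap\{z<-1/2\},\\ D&\text{off the support of }\varphi.\end{cases}$$

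These formulas agree on overlaps:

- On $O_1\cap O_2$, $U_+=\pm1$, so $H_+$ is diagonal and commutes with $D$.
- For $z>1/2$, $D=I$.
- For $z<-1/2$, $D$ is complex conjugation, so $DH_U=H_{\bar U}D$. The formulas on $O_1$ and $O_2$ both become $H_-D$.
- Off the support of $\varphi$, $H_\pm=I$.

Thus $G$ is smooth and $\det G=\chi(z)\tilde f$. Let $m$ be the $3\times2$ matrix obtained by adding a zero third row to $G$, and put $(b_1,b_2)=[v]m$. By (1),

$$b_1\times b_2=\tau\chi(z)\tilde f\,v,$$

which is a unit times $zf\,v$.

*The half-spaces $|z|>5/2$.* On $5/2<|z|<3$, Lemma III.3(c) gives $H_\pm\omega=\tilde f\omega$. Since $H_\pm$ is symmetric, $\lambda^\top m=-\tilde f\,\omega^\top D$. This also holds off the support of $\varphi$. Put

$$m'=m+(\tilde f/f)\,v\,\omega^\top D.$$

Then $[v]m'=[v]m$ and $\lambda^\top m'=0$. By (4), $\lambda\ne0$, so $m_1'\times m_2'=\mu\lambda$ with $\mu$ smooth. Taking the inner product with $v$ gives $\mu f=\pm\tau\tilde f$, so $\mu$ is a unit. Hence $m'$ is a frame of the plane bundle $\lambda^\perp$.

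By A.4(a), this bundle has a smooth frame $E$ on each half-space $\pm z>5/2$. Write $m'=Eg$ for $|z|<3$, with $g$ smooth and invertible. Choose a smooth sign-preserving function $\theta$ from $\{|z|>5/2\}$ into $\{5/2<|z|<3\}$, with $\theta(z)=z$ for $|z|\le11/4$. For $|z|>5/2$, define

$$(b_1,b_2)=[v]\,E\,g(x,\theta(z),y).$$

This agrees with the slab formula for $5/2<|z|<11/4$, and we keep the slab formula for $|z|<11/4$. The cross product of any frame of $\lambda^\perp$ is a unit times $\lambda$. By (1), $b_1\times b_2$ is a unit times $fv$, and $z$ is a unit here. This proves (ii).

**Local factors.** Near a point with $v\ne0$, take a smooth orthonormal frame $E$ of $v^\perp$. Then $P=E(E^\top P)$. At a point with $v=0$ we have $|z|=4$, so $\lambda\ne0$. Choose smooth $m_1,m_2$ nearby with $m_1\times m_2=z\lambda$, and apply (1).

**Continuous factors.** Given any labelling, repeat the construction separately on $z>-1$ and on $z<1$. Take $D=I$, and take $G=H_+$ and $G=H_-$ respectively, each extended by $I$. This gives smooth $b_1^\pm,b_2^\pm$ with cross product $fv$. On $\pm z\ge0$, put

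$$b_1=\sqrt{|z|}\,b_1^\pm,\qquad b_2=\pm\sqrt{|z|}\,b_2^\pm.$$

These maps are continuous on $\mathbb R^5$, and $b_1\times b_2=zf\,v$. ∎

### B.6 Theorem IV.1

The case $r=1$ is Proposition I.3(a). Let $r\ge2$. From an integer polynomial $F$, compute the matrix $P$ of (3) by Lemmas III.2 and III.3.

*Identity blocks cancel.* On a convex open set, suppose that

$$P\oplus I_k=\begin{pmatrix}B_1\\B_2\end{pmatrix}\begin{pmatrix}A_1&A_2\end{pmatrix}$$

smoothly, with inner dimension $k+2$. Then $B_2A_2=I_k$, so $\ker B_2$ is a plane bundle. It has a smooth orthonormal frame $E$ by A.4(a). Since $B_2A_1=0$, we get $P=(B_1E)(E^\top A_1)$, of inner dimension two.

Let $P_r$ be $P\oplus I_{r-2}$, padded with zeros to size $m\times n$. For factorisations of inner dimension $r$, Lemma III.2 and Theorem III.4 now give three facts:

1. If $F$ has an integer zero, $P_r$ factors smoothly on $\mathbb R^5$.
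2. If $P_r$ factors smoothly on $\{y>-1\}$, then $F$ has an integer zero.
3. $P_r$ always factors continuously on $\mathbb R^5$, and smoothly near each point.

*Pointing.* Let $q_0$ be the point $x=0$, $z=3$, $y=-1$. There $f=7(\psi+1)>0$ by (4), so $P_r(q_0)$ has rank $r$.

In $\mathrm S$, compute invertible rational matrices $X,Y$ with $XP_r(q_0)Y=B_0A_0$, and set

$$\rho_M=W_0-B_0A_0+XP_rY.$$

In $\mathrm T_A$, compute an invertible rational $Y$ such that $P_r(q_0)Y$ has the row space of $A_0$, and set

$$\rho_M=W_0+(y+1)P_rY.$$

A factorisation $P_r=BA$ gives $(XB,AY)$ in the first case and $((y+1)B,AY)$ in the second. A constant gauge makes either one pointed. Conversely, an arrow gives a smooth factorisation of $P_r$ on $\{y>-1\}$.

So $N$ almost simulates $M$, and an arrow exists exactly when $F$ has an integer zero. Transposition handles $\mathrm T_B$. The theorem follows from A.1. ∎

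### B.7 Theorem IV.2

Suppose an entry of a polynomial matrix is $a+bc$, where $bc$ is a term of degree at least two and $b,c$ have smaller degree. Append a diagonal entry $1$. One row operation and one column operation then make the replacement

$$\begin{pmatrix}a+bc&0\\0&1\end{pmatrix}\longmapsto\begin{pmatrix}a&b\\-c&1\end{pmatrix}$$

and leave all other entries unchanged. Treat the terms of highest degree first. After finitely many steps, the matrix $P$ of B.6 becomes an affine matrix

$$L=X(P\oplus I_k)Y,$$

where $X$ and $Y$ are invertible over $\mathbb Q[q]$.

Put $r=k+2$, $W_0=L(q_0)$ and $\rho_M=L$. The weight $W_0$ has rank $r$. So PiSSA of rank $r$ has frozen residual zero and starts at a full-rank factorisation of $W_0$.

Multiplication by $X$, $Y$ and their inverses preserves smooth, continuous and local factorisations. By B.6, PiSSA almost simulates $M$, and it simulates $M$ exactly when $F$ has an integer zero. ∎

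### B.8 Corollary IV.3

(a) Suppose a test missed only finitely many such methods. Add those to it by hand, and run it on the methods built in B.6. It would halt exactly when $F$ has no integer zero, contradicting A.1.

(b) The matrix $P$ built from $F$ has smooth rank two if $F$ has an integer zero, and three otherwise. The computed number would be below $3$ exactly in the first case.

(c) Suppose some computable $g$ admitted no such matrix. By Theorem III.4 and Lemma III.2, every solvable $F$ would then have a zero with all coordinates at most $g(\ell)/2$ in absolute value. The length $\ell$ is computable from $F$, so a finite search would decide solvability.

(d) Apply the equivalence of (i) and (ii) in Theorem III.4 to the wiring of Lemma III.2. ∎
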